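# THE GRADIENT COMPLEXITY OF OPTIMIZATION PROBLEMS WITH FUNCTIONAL INEQUALITY CONSTRAINTS HAVING BOUNDEDLY MANY ACTIVE POINTS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Gonzaga, Polak and Trahan [1], improving on Polak and Mayne [2], gave an algorithm for design problems which can be written as

$$\min\{\psi^0(z)\mid \psi^1(z)\le 0\},\qquad z\in\mathbb R^n, \tag{1}$$

where

$$\psi^j(z)=\max_{\omega\in\Omega^j}\phi^j(z,\omega),\qquad j=0,1, \tag{2}$$

and $\phi^j$ is smooth in $z$ but only continuous in $\omega$. In their setting $\Omega^0$ is a point and $\Omega^1$ is a disjoint union of points and intervals. Their aim was to avoid handling a gradient at every nearly active $\omega$. They showed that the gradients at the nearly active local maximizers suffice. Their hypotheses include two counting conditions: the active points are finite in number, and the nearly active points form finitely many intervals. Discretized methods of this kind were re-examined by Panier and Tits [3]. These results are asymptotic and do not say how many gradients are needed.

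For a smooth function, the number of gradients needed to reach an $\varepsilon$-stationary point is of order $\varepsilon^{-2}$ in high dimension [4]. Prox-linear methods take this many iterations on a max function [5], but each iteration linearizes $\phi$ at every $\omega$. With one maximizer per iteration, the theory of weakly convex functions gives $O(\varepsilon^{-4})$ [6,7], which is optimal for that class [8]. Better dimension-free rates are known under concavity or Polyak–Łojasiewicz conditions in $\omega$ [9,10].

The closest work is that of Zhang and Sra [11], who obtain $O(\varepsilon^{-2})$ for weakly convex functions made up of finitely many smooth pieces. Lin and Zhang [12] accelerate the convex case. A functional constraint need not have finitely many smooth pieces, even when its maximizer is always unique. For example, $\max_{|\omega|\le1}(\omega z-\omega^4/4)=\frac34|z|^{4/3}$ near zero. Under counting conditions alone, we know of no dimension-free rate better than $O(\varepsilon^{-4})$.

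In this paper we show that either counting condition, with a uniform bound on the count, restores the rate of smooth optimization. Let the gradients in $z$ be $L$-Lipschitz. Suppose that the index sets have dimension at most $d$ and that the maxima in (2) are never attained at more than $k$ points, and put $D=(d+1)k$. Alternatively, suppose that the index sets lie on a line and the nearly active sets consist of at most $k$ intervals, and put $D=2k$. We prove three results.

1. At every point and for every radius $\rho$, each $\psi^j$ varies by at most $65DL\rho^2$ on a disc of radius $\rho$ and codimension at most $4D$ (Theorem 1).
2. From a feasible point whose cost is within $\Delta$ of the infimum, a feasible $\varepsilon$-stationary point can be found with $O(DL\Delta/\varepsilon^2)$ oracle calls, plus an additive logarithmic term (Theorem 2). A call supplies the value and gradient at one approximate global maximizer of each $\phi^j$.
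3. For large $n$, no deterministic algorithm using this oracle can improve on the order $DL\Delta/\varepsilon^2$ (Theorem 3).

The upper bounds do not depend on $n$. They require no differentiability, concavity or growth condition in $\omega$, no separation between the maximizers, and no constraint qualification. We count oracle calls only, and not the work of maximizing over $\omega$ or of solving convex subproblems.

Several ideas are borrowed. The splitting of space into smooth and nonsmooth directions at a point is the subject of $\mathcal{VU}$ theory [13]. Our topological lemma is in the spirit of Hurewicz's theorem on maps which raise dimension [14]. The algorithm combines a regularized form of the method of inscribed ellipsoids [15] with the null steps and improvement function of bundle methods [16]. Centers of intersections of balls are used in [17], and a convex cutting-plane method which adapts to the span of the observed gradients is given in [18]. The lower bound combines a chain modeled on [4] with the resisting oracle for finite sums of [19,20].

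## II. Definitions and Assumptions

The norm $\|\cdot\|$ is Euclidean, $\nabla$ denotes the gradient in $z$, and $C$ denotes positive absolute constants. We drop the superscript $j$ when only one function is involved. The *unconstrained problem* is obtained by omitting $j=1$ everywhere. The set of global maximizers of $\phi(z,\cdot)$ is denoted by $\Omega(z)$.

**Assumption 1.** Each $\Omega^j$ is a nonempty compact metric space, $\phi^j$ and $\nabla\phi^j$ are continuous, and $\nabla\phi^j(\cdot,\omega)$ is Lipschitz with constant $L>0$ for every $\omega$. □

We write $\dim\Omega\le d$ if every finite open cover of $\Omega$ has a finite open refinement in which no point belongs to more than $d+1$ sets. This holds for all compact subsets of $\mathbb R^d$ or of a $d$-dimensional manifold [14].

**Assumption 2.** There is an integer $D$ such that each pair $(\phi,\Omega)=(\phi^j,\Omega^j)$ satisfies one of the following conditions.

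(a) $\dim\Omega\le d$, the set $\Omega(z)$ has at most $k$ points for every $z$, and $(d+1)k\le D$.

(b) $\Omega\subset\mathbb R$, for every $z$ and every $t<\psi(z)$ the set $\{\omega\mid\phi(z,\omega)\ge t\}$ is the intersection of $\Omega$ with a union of at most $k$ intervals, and $2k\le D$. □

These are uniform versions of Assumptions 2 and 3 of [1], except that (a) is also imposed at strictly feasible points. A smooth function satisfies (a) with $D=1$. If $\phi(z,\cdot)$ is strictly quasiconcave on a convex $\Omega\subset\mathbb R^d$, then (a) holds with $k=1$.

Condition (b) permits the "flats" which are excluded in [1]. It holds with $k=q+1$ when $\phi(z,\cdot)$ is a rational function of degree at most $q$ without poles on an interval $\Omega$, whatever the number of design parameters.

For feasible $z$ we define the optimality function

$$\Theta(z)\triangleq\min_x\Big[\max\{\psi^0(x)-\psi^0(z),\ \psi^1(x)\}+L\|x-z\|^2\Big]\le0. \tag{3}$$

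The function in brackets is $L$-strongly convex. We call $z$ *$\varepsilon$-stationary* if it is feasible and $\Theta(z)\ge-\varepsilon^2/L$. The first lemma relates this to the Fritz John conditions and to the criterion used in [6,8]. All lemmas are proved in Appendix A.

**Lemma 1.** Let Assumption 1 hold and let $z$ be $\varepsilon$-stationary.

(a) There are finitely many pairs $(j_i,\omega_i)$, and weights $\mu_i\ge0$ with sum one, such that

$$\Big\|\sum_i\mu_i\nabla\phi^{j_i}(z,\omega_i)\Big\|\le3\varepsilon,\qquad \sum_i\mu_is_i\le\varepsilon^2/L .$$

Here $s_i=\psi^0(z)-\phi^0(z,\omega_i)$ if $j_i=0$, and $s_i=-\phi^1(z,\omega_i)$ if $j_i=1$.

(b) In the unconstrained problem, the Moreau envelope $\hat\psi(z)\triangleq\min_x[\psi(x)+L\|x-z\|^2]$ satisfies $\|\nabla\hat\psi(z)\|\le3\varepsilon$. □

An *oracle call* at $y$, with tolerance $\delta$, returns for each $j$ a point $\omega^j$, the value

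$$\tilde\psi^j(y)\triangleq\phi^j(y,\omega^j)\ge\psi^j(y)-\delta,$$

and the gradient $\nabla\phi^j(y,\omega^j)$. For example, $\omega^j$ may be the best point of a sufficiently fine mesh. By Assumption 1, the call provides for each $j$ a *cut*

$$q(x)\triangleq\tilde\psi^j(y)+\langle\nabla\phi^j(y,\omega^j),x-y\rangle-\tfrac L2\|x-y\|^2\le\psi^j(x)\qquad\forall x. \tag{4}$$

## III. A Smoothness Theorem for Max Functions

Condition (a) concerns exact ties only, and allows any number of near ties. It has quantitative consequences because of the following topological fact.

**Lemma 2.** Let Assumptions 1 and 2(a) hold. Let $z\in\mathbb R^n$ and $R>0$, let $Y\subset\mathbb R^n$ be a subspace of dimension $D$, and let $\gamma:\Omega\to Y$ be continuous. Then there are $h\in Y$ with $\|h\|=R$, and $\omega\in\Omega(z+h)$, such that $\langle\gamma(\omega),h\rangle\le0$. □

**Theorem 1.** Let $(\phi,\Omega)$ satisfy Assumptions 1 and 2. For every $z\in\mathbb R^n$ and $\rho>0$ there is a subspace $W$, of codimension at most $4D$, such that

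$$|\psi(z+h)-\psi(z)|\le65\,DL\rho^2\qquad\forall h\in W,\ \|h\|\le\rho. \tag{5}$$

Assumption 2 is needed only at points within distance $8\sqrt D\rho$ of $z$.

*Proof:* Choose $\omega_0\in\Omega(z)$ and let $g_0=\nabla\phi(z,\omega_0)$. Replace $\phi$ by

$$(h,\omega)\mapsto\phi(z+h,\omega)-\psi(z)-\langle g_0,h\rangle .$$

This preserves both assumptions. It suffices to prove (5) for the new function, at the origin, on a subspace of codimension at most $4D-1$, since we can then intersect that subspace with $g_0^\perp$.

Put $s(\omega)=-\phi(0,\omega)\ge0$ and $g(\omega)=\nabla\phi(0,\omega)$. Both vanish at $\omega_0$, and

$$|\phi(h,\omega)+s(\omega)-\langle g(\omega),h\rangle|\le\tfrac L2\|h\|^2. \tag{6}$$

Define

$$R=8\sqrt D\rho,\qquad \tau=LR^2,\qquad a(\omega)=\frac{\tau\,g(\omega)}{s(\omega)+\tau}.$$

Average $\phi(h,\omega)$ and $\phi(h,\omega_0)$, giving weight $\tau/(s(\omega)+\tau)$ to the first. By (6),

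$$\psi(h)\ge\langle a(\omega),h\rangle-\tau-\tfrac L2\|h\|^2\qquad\forall h,\ \forall\omega. \tag{7}$$

We claim that there is a subspace $U$, of dimension at most $4D-1$, such that

$$\operatorname{dist}(a(\omega),U)\le\tau/\rho\qquad\forall\omega\in\Omega. \tag{8}$$

This implies the theorem. Indeed, let $h\in U^\perp$ and $\|h\|\le\rho$. Then $\langle a(\omega),h\rangle\le\tau$, that is, $\langle g(\omega),h\rangle-s(\omega)\le\tau$, for every $\omega$. Hence (6) gives

$$-\tfrac12L\rho^2\le\phi(h,\omega_0)\le\psi(h)\le\tau+\tfrac12L\rho^2\le65DL\rho^2 .$$

To prove (8), choose $\omega_1,\dots,\omega_{4D}$ to maximize the $4D$-dimensional volume of the parallelepiped spanned by the vectors $a_i=a(\omega_i)$. If the maximum is zero, take $U=\operatorname{span}a(\Omega)$. Otherwise let

$$\eta=\min_i\operatorname{dist}\big(a_i,\operatorname{span}\{a_l\mid l\ne i\}\big)>0,$$

and let $U$ be the span at which this minimum is attained. Maximality of the volume gives $\operatorname{dist}(a(\omega),U)\le\eta$ for all $\omega$.

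Let $a_1^*,\dots,a_{4D}^*$ be the basis of $\operatorname{span}\{a_i\}$ dual to $\{a_i\}$. The norm of $a_i^*$ is the reciprocal of the distance from $a_i$ to the span of the others, so $\|a_i^*\|\le1/\eta$. Suppose, for a contradiction, that

$$\eta>\tau/\rho=8\sqrt D\,\tau/R. \tag{9}$$

*Case 1. Assumption 2(a) holds.* Consider the isomorphism $\Lambda h=(\langle a_i,h\rangle)_i$ from $\operatorname{span}\{a_i\}$ to $\mathbb R^{4D}$. The squared singular values of $\Lambda^{-1}$ have sum $\sum_i\|a_i^*\|^2\le4D/\eta^2$. Hence at most $D$ singular values of $\Lambda^{-1}$ exceed $2/\eta$, and $\|\Lambda h\|\ge\eta\|h\|/2$ on a subspace of dimension $3D$.

Within that subspace choose a subspace $Y$ of dimension $D$ on which

$$\langle a_{2i-1}+a_{2i},h\rangle=0,\qquad i=1,\dots,2D .$$

For $h\in Y$ the coordinates of $\Lambda h$ occur in opposite pairs. Therefore, when $\|h\|=R$,

$$\max_i\langle a_i,h\rangle=\|\Lambda h\|_\infty\ge\frac{\eta R}{4\sqrt D}>2\tau .$$

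By (7), $\psi(h)>\tau/2$. For every $\omega\in\Omega(h)$, (6) gives $\psi(h)\le\langle g(\omega),h\rangle+\tau/2$, and so $\langle g(\omega),h\rangle>0$. This contradicts Lemma 2, applied to the orthogonal projection of $g$ onto $Y$.

*Case 2. Assumption 2(b) holds.* The $\omega_i$ are distinct, and we number them in increasing order. Averaging over all signs $e_i=\pm1$ shows that, for some choice of signs, the vector

$$h=\tau\sum_{i=1}^{2D}e_i(a^*_{2i}-a^*_{2i-1})$$

satisfies

$$\|h\|^2\le\tau^2\sum_{i=1}^{2D}\|a^*_{2i}-a^*_{2i-1}\|^2\le8D\tau^2/\eta^2<R^2 .$$

In each pair $(2i-1,2i)$, the product $\langle a_l,h\rangle$ equals $\tau$ for one index $l$ and $-\tau$ for the other. By (6), $\phi(h,\omega_l)\ge\tau/2$ for the first index and $\phi(h,\omega_l)\le-\tau/2$ for the second.

Thus $\psi(h)>0$, and membership in $\{\omega\mid\phi(h,\omega)\ge0\}$ changes at least $2D\ge4k$ times along $\omega_1,\dots,\omega_{4D}$. A union of $k$ intervals permits at most $2k$ changes, which is a contradiction.

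Hence (9) is false and (8) holds. In both cases Assumption 2 was used only for $\|h\|\le R$ (see the proof of Lemma 2). □

## IV. A Cutting Model

The subspace $W$ is not known to the algorithm, and it changes with $z$. We therefore need a cutting rule whose cost depends on the codimension of $W$, but which never has to identify $W$.

Fix $\sigma>0$. For $Q$ positive definite let $E(c,Q)\triangleq\{c+Q^{1/2}w\mid\|w\|\le1\}$. Let $t_1\le\dots\le t_n$ be the eigenvalues of $Q/\sigma^2$, and define

$$\kappa(t)\triangleq t-1-\log t,\qquad K(Q)\triangleq\sum_i\kappa(t_i),\qquad J_z(E(c,Q))\triangleq\frac{\|c-z\|^2}{\sigma^2}+K(Q)\ge0. \tag{10}$$

For a compact convex set $V$ with nonempty interior, let $J_z(V)$ be the minimum of $J_z(E)$ over ellipsoids $E\subset V$. The minimum exists because $K(Q)\to\infty$ as $Q$ degenerates, and finding it is a convex program in $(c,Q^{1/2})$. We call $c$ a *$z$-center* of $V$ if some $E(c,Q)\subset V$ satisfies $J_z(E(c,Q))\le J_z(V)+1/50$.

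The next lemma shows that removing a center raises $J_z$ by a fixed amount. The one after it shows that, when $V$ contains a disc of small codimension, contracting an ellipsoid has a small cost.

**Lemma 3.** Let $V'\subset V$ be compact convex sets with nonempty interior. If some $z$-center of $V$ does not belong to $V'$, then $J_z(V')\ge J_z(V)+1/10$. □

**Lemma 4.** Let $W$ be a subspace of codimension at most $m$, let $\lambda\in(0,1]$, and let $x_0,x_1$ be within distance $R$ of $z$. Suppose that the compact convex set $V$ contains both

$$x_1+\{h\in W\mid\|h\|\le2\sigma\}\qquad\text{and}\qquad(1-\lambda)x_0+\lambda E(c,Q).$$

Then

$$J_z(V)\le\frac{R^2+\frac\lambda2\|c-z\|^2}{\sigma^2}+K(Q)+m\log\frac4{\lambda^2}. \tag{11}$$

□

## V. The Algorithm

The algorithm keeps a feasible point $z$, levels $b^0$ and $b^1$, and a set $\mathcal B$ of pairs $(j,q)$, where $q$ is a cut for $\psi^j$. These define

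$$M(x)\triangleq\max_{(j,q)\in\mathcal B}\,[q(x)-b^j]+L\|x-z\|^2,\qquad V\triangleq\{x\mid M(x)\le-2\delta\}. \tag{12}$$

The function $M$ is the sum of $\frac L2\|x\|^2$ and a maximum of affine functions. Thus it is $L$-strongly convex, its minimization is a quadratic program, and $V$ is an intersection of balls.

**Algorithm I**

*Data:* $\varepsilon>0$, $L$, $D$, a feasible point $z_0$.

*Step 0:* Set $r=\varepsilon/(2L)$, $\delta=Lr^2$ and $\sigma=r/(33\sqrt D)$. Call the oracle at $z_0$ and let $\mathcal B$ consist of the resulting cuts. Set $z=z_0$, $b^0=\tilde\psi^0(z_0)+\delta$ and $b^1=0$.

*Step 1:* If $\min_xM(x)\ge-4\delta$, stop and return $z$.

*Step 2:* Compute a $z$-center $c$ of $V$.

*Step 3:* Call the oracle at $c$ and add the resulting cuts to $\mathcal B$.

*Step 4:* If

$$\tilde\psi^j(c)-b^j+L\|c-z\|^2\le-2\delta\qquad\text{for each }j, \tag{13}$$

set $z=c$ and $b^0=\tilde\psi^0(c)+\delta$. In either case go to step 1. □

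All calls have tolerance $\delta$. An execution of steps 2 to 4 will be called a *pass*. It is *serious* if (13) holds and *null* otherwise. To a serious pass we attach

$$p\triangleq c-z,\qquad u\triangleq1+\|p\|^2/r^2 .$$

By (13), a serious pass lowers $b^0$ by at least $\delta u$, and it gives $\psi^1(c)\le-\delta$. Hence, at all times,

$$\psi^j(z)\le b^j\ \text{ for each } j,\qquad \psi^0(z)\le\psi^0(z_0). \tag{14}$$

Define

$$G(z)\triangleq\max_{j,\omega}\|\nabla\phi^j(z,\omega)\|,\qquad m\triangleq8D,\qquad A\triangleq11r^2/\sigma^2+5m .$$

Note that $A$ is an absolute multiple of $D$. Theorem 1 enters the analysis through the following lemma.

**Lemma 5.** Let Assumptions 1 and 2 hold. At the start of each pass, $V$ is compact and convex with nonempty interior, and

$$J_z(V)\le A+2m\log\big(1+G(z)\sigma/\delta\big). \tag{15}$$

If the pass is serious and is followed by another pass, which starts with $z^+$ and $V^+$, then

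$$J_{z^+}(V^+)\ge J_z(V)-Au. \tag{16}$$

□

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $z_0$ be feasible, and suppose that $\psi^0(z_0)-\psi^0(x)\le\Delta$ for all feasible $x$. Then Algorithm I returns an $\varepsilon$-stationary point after at most

$$C\,D\left[1+\frac{L\Delta}{\varepsilon^2}+\log\Big(1+\frac{G(z_0)}{\varepsilon\sqrt D}\Big)\right] \tag{17}$$

oracle calls, each with tolerance $\varepsilon^2/(4L)$. Every value taken by $z$ is feasible. Assumption 2 is needed only within distance $\varepsilon/L$ of these values.

*Proof:* Feasibility follows from (14). By (4) and (14), $M$ is a lower bound for the function minimized in (3). Hence, if the algorithm stops, $\Theta(z)\ge-4\delta=-\varepsilon^2/L$.

Suppose that the algorithm begins a $P$-th pass. Among the first $P-1$ passes let $n_0$ be null and $n_1$ serious, and let $\bar u$ be the sum of the numbers $u$ over the serious ones. The level $b^0$ starts at no more than $\psi^0(z_0)+\delta$ and never falls below $\psi^0(z_0)-\Delta$. Therefore

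$$n_1\le\bar u\le1+\Delta/\delta. \tag{18}$$

A null pass leaves $z$ and the levels unchanged and adds a cut which removes $c$ from $V$. By Lemma 3 it raises $J_z(V)$ by at least $1/10$. Now apply (16) to the serious passes, the bound $J_z(V)\ge0$ to the first pass, and (15) to the $P$-th pass. This gives

$$n_0/10-A\bar u\le A+2m\log\big(1+G(z)\sigma/\delta\big), \tag{19}$$

where $z$ is the point held at the start of the $P$-th pass.

Since $\|p\|\le ru$, Assumption 1 gives $G(z)\le G(z_0)+Lr\bar u$. Also $Lr\sigma/\delta\le1$ and $\sigma/\delta\le1/(\varepsilon\sqrt D)$. Hence the logarithm in (19) is at most

$$\log\big(1+G(z_0)/(\varepsilon\sqrt D)\big)+\bar u .$$

It follows from (18) and (19) that $P+1=n_0+n_1+2$ is bounded by (17). So the algorithm stops within that many calls. The last assertion of the theorem is verified in the proof of Lemma 5. □

The same algorithm serves as a phase I method.

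**Corollary 1.** Let Assumptions 1 and 2 hold and let $\psi^1(z_0)>0$. Within the number of calls (17), with $\Delta=\psi^1(z_0)$, one can find either a feasible point or an $\varepsilon$-stationary point of the unconstrained problem $\min\psi^1$.

*Proof:* Apply Algorithm I to $\min\psi^1$, and interrupt it as soon as its level is nonpositive. By (14), $z$ is then feasible. Every pass starts with a positive level, so (18) holds with the stated $\Delta$. The rest of the proof of Theorem 2 is unchanged. □

For convex minimax problems one also obtains the accelerated rate of smooth optimization, up to logarithms.

**Corollary 2.** Consider the unconstrained problem under Assumptions 1 and 2. Suppose that each $\phi(\cdot,\omega)$ is convex, that all gradients have norm at most $G$, and that $\psi$ has a minimizer within distance $R$ of $z_0$. Given these constants and $\alpha>0$, put $T=\lceil8R\sqrt{L/\alpha}\,\rceil$. A point with $\psi(z)-\min\psi\le\alpha$ can be found with at most

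$$C\,D\,T\log^2\big(2+GT/(LR)\big)$$

oracle calls, each with tolerance at least $LR^2/(128T^4)$.

*Proof:* Put $x_0=y_0=z_0$ and $e=LR^2/T^4$. Let $x_i$ minimize $\Psi(x)=\psi(x)+\frac L2\|x-y_{i-1}\|^2$ to within $e$, and put $y_i=x_i+\frac{i-1}{i+2}(x_i-x_{i-1})$. Proposition 2 of Schmidt, Le Roux and Bach [21], with zero smooth part, states that

$$\psi(x_T)-\min\psi\le\frac{2L}{(T+1)^2}\Big(R+2\sum_{i\le T}i\sqrt{2e/L}+\Big(2\sum_{i\le T}i^2e/L\Big)^{1/2}\Big)^2 .$$

The right side is at most $2(1+3\sqrt2)^2LR^2/T^2\le\alpha$.

It remains to compute $x_i$. The max function $\Psi$ satisfies our assumptions with constants $2L$ and $D$, and is $L$-strongly convex. Let $x^*$ be its minimizer. From a point whose gap $\Psi-\Psi(x^*)$ is at most $\Delta$, run Algorithm I with constant $2L$ and $\varepsilon^2=L\Delta/16$. Let $z$ be the output and $\Delta'$ its gap. Testing (3) at $z+(x^*-z)/8$, and using $\|x^*-z\|^2\le2\Delta'/L$, we get

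$$-\Delta/32\le-\Delta'/8+\Delta'/16 .$$

Thus $\Delta'\le\Delta/2$.

Start at $y_{i-1}$ with $\Delta=G^2/(2L)$, and repeat, halving $\Delta$, while $\Delta>e$. By (14), each run starts at a point where $\Psi\le\Psi(y_{i-1})$. Such a point is within $2G/L$ of $y_{i-1}$, so the gradients there have norm at most $3G$. With $\ell=\log(2+GT/(LR))$, there are at most $C\ell$ runs. By Theorem 2, each uses at most $CD\ell$ calls, with tolerance $\Delta/128$. □

## VI. A Lower Bound

The leading term of (17) cannot be reduced, in any of its parameters, by a deterministic algorithm which uses the same information.

**Theorem 3.** There are absolute constants $c_1,C_1>0$ with the following property. Let $d\ge0$ and $k\ge1$ be integers with $D=(d+1)k\ge2$, and let $L\Delta\ge C_1\varepsilon^2$. Consider any deterministic algorithm which sees the problem only through the oracle and makes at most $c_1DL\Delta/\varepsilon^2$ calls. Then, for sufficiently large $n$, there is an unconstrained problem such that:

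(i) Assumptions 1 and 2(a) hold with $L$, $d$ and $k$, and $\psi(0)-\inf\psi\le\Delta$;

(ii) all gradients have norm at most $C_1(\sqrt{L\Delta}+\varepsilon\sqrt D)$;

(iii) given exact maximizers, the algorithm returns a point $z$ with $\|\nabla\hat\psi(z)\|>3\varepsilon$. In particular, $z$ is not $\varepsilon$-stationary. □

The proof is in Appendix B. For problems satisfying (i) and (ii), the bound (17) is at most $CDL\Delta/\varepsilon^2$. On this class, therefore, Theorems 2 and 3 agree up to an absolute factor.

When $d=0$, the index set in Appendix B consists of $k$ points, so the example also satisfies Assumption 2(b). Taking $k$ of order $L\Delta/\varepsilon^2$ then gives a lower bound of order $\varepsilon^{-4}$ with gradients of order $\sqrt{L\Delta}$, in agreement with [8]. Finiteness of the active set, without a bound on its size, thus gives no improvement over the general weakly convex rate.

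## VII. Conclusions

The counting conditions of [1] were introduced to obtain finite direction-finding problems and to prove convergence. We have shown that their uniform versions also determine the cost of the problem. With a maximizer oracle, a $d$-dimensional index set and at most $k$ maximizers, the deterministic worst-case cost in high dimension is of the order of $(d+1)k$ times that of smooth minimization, apart from an additive logarithmic term.

Algorithm I is meant to establish this bound. It retains all cuts and solves an ellipsoid problem at each pass, its constants are large, and we have not tested it numerically. We do not know whether randomization can improve the dependence on $D$.

## Appendix A. Proofs for §§II–V

**Proof of Lemma 1.** (a) Let $\mathcal K$ be the convex hull of the pairs $(s,\nabla\phi^j(z,\omega))$, where $s\ge0$ is the slack defined in the lemma. This set is compact. Bound each $\phi^j(z+h,\omega)$ above by its linearization plus $\frac L2\|h\|^2$. The minimax theorem then gives

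$$-\frac{\varepsilon^2}L\le\min_h\max_{(s,g)\in\mathcal K}\Big[-s+\langle g,h\rangle+\frac{3L}2\|h\|^2\Big]=\max_{(s,g)\in\mathcal K}\Big[-s-\frac{\|g\|^2}{6L}\Big].$$

A maximizing pair has $s\le\varepsilon^2/L$ and $\|g\|\le\sqrt6\,\varepsilon$.

(b) Let $\hat z$ attain the minimum in (3). Strong convexity gives $\frac L2\|z-\hat z\|^2\le\varepsilon^2/L$. Hence $\|\nabla\hat\psi(z)\|=2L\|z-\hat z\|\le2\sqrt2\,\varepsilon$. □

**Proof of Lemma 2.** Suppose that the conclusion fails. The pairs $(h,\omega)$ with $h\in Y$, $\|h\|=R$ and $\omega\in\Omega(z+h)$ form a compact set. So there is $\mu>0$ such that

$$\langle\gamma(\omega),h\rangle\ge3\mu R\qquad\text{for all such pairs.} \tag{A1}$$

Choose a finite cover of $\Omega$ by nonempty open sets $O_i$ such that each $\gamma(O_i)$ has diameter at most $\mu$ and no point lies in more than $d+1$ of the sets. Choose $\gamma_i\in\gamma(O_i)$ and a partition of unity $\{\pi_i\}$ subordinate to the cover. Put

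$$\tilde\gamma(\omega)=\sum_i\pi_i(\omega)\gamma_i .$$

Then $\|\tilde\gamma-\gamma\|\le\mu$ everywhere, and each value of $\tilde\gamma$ is a convex combination of at most $d+1$ of the $\gamma_i$.

Let $B$ be the closed ball of radius $R$ in $Y$, and for $h\in B$ put $\Gamma(h)=\operatorname{conv}\tilde\gamma(\Omega(z+h))$. Since $\Omega(z+h)$ has at most $k$ points, $\Gamma(h)$ lies in the affine hull of at most $(d+1)k\le D$ of the $\gamma_i$. There are finitely many such affine hulls, each of dimension less than $D$. We can therefore choose $v\in Y$, with $\|v\|\le\mu$, which belongs to no $\Gamma(h)$.

On the compact convex set $B\times\operatorname{conv}\{\gamma_i\}$ consider the set-valued map

$$(h,y)\mapsto\Big(\operatorname*{argmin}_{h'\in B}\langle y-v,h'\rangle\Big)\times\Gamma(h).$$

It has a closed graph and nonempty convex values, so by Kakutani's theorem it has a fixed point $(h,y)$. Since $y\in\Gamma(h)$, we have $y\ne v$, and hence $h=-R(y-v)/\|y-v\|$. Thus $\|h\|=R$ and $\langle y-v,h\rangle<0$. But (A1) gives

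$$\langle y-v,h\rangle\ge3\mu R-\mu R-\mu R>0,$$

a contradiction. The bound on the number of maximizers was used only on $z+B$. □

**Proof of Lemma 3.** By translation and scaling we may take $z=0$ and $\sigma=1$. Then

$$J(E(c,Q))=\|c\|^2+\operatorname{tr}Q-n-\log\det Q .$$

Let $E=E(c,Q)\subset V$ be the ellipsoid which defines the excluded center, and let $E'=E(c',Q')$ attain $J(V')$. Put

$$B=Q^{1/2},\qquad S=(B^{-1}Q'B^{-1})^{1/2},\qquad v=B^{-1}(c'-c).$$

In the coordinates $y=B^{-1}(x-c)$, the ellipsoid $E$ is the unit ball and $E'$ is $E(v,S^2)$. Let $s$ be the least eigenvalue of $S$. Since $c\notin E'$, we have $\|S^{-1}v\|>1$, and so

$$v^TS^{-1}v=(S^{-1}v)^TS(S^{-1}v)\ge s. \tag{A2}$$

Write $\bar c=(c+c')/2$ and $\bar J=(J(E)+J(E'))/2$. We show that $J(V)\le\bar J-\log(17/16)$.

*Case 1. $s\le1/2$.* The ellipsoid with center $\bar c$ and matrix $B\big(\frac{I+S}2\big)^2B$ lies in $(E+E')/2\subset V$. Its center and trace terms are at most the averages of those of $E$ and $E'$. Its log determinant exceeds the average of theirs by $\sum_i\log\frac{(1+s_i)^2}{4s_i}$, where the $s_i$ are the eigenvalues of $S$. Every term of this sum is nonnegative, and the term for $s$ is at least $\log(9/8)$. Hence $J(V)\le\bar J-\log(9/8)$.

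*Case 2. $s>1/2$.* For a vector $a$ put $\alpha=\|a\|$, $\beta=\|Sa\|$ and $w=\langle v,a\rangle$. In the $y$ coordinates, with the origin moved to $v/2$, the support function of $\operatorname{conv}(E\cup E')$ at $a$ is

$$\max\{\alpha-w/2,\ \beta+w/2\}=\tfrac12(\alpha+\beta)+\tfrac12|w+\beta-\alpha| .$$

Its square is at least

$$\alpha\beta+\tfrac14\big[(\alpha-\beta)^2+(w+\beta-\alpha)^2\big]\ge\alpha\beta+\tfrac18w^2\ge a^T\big(S+\tfrac18vv^T\big)a .$$

Therefore $V$ contains the ellipsoid with center $\bar c$ and matrix $B(S+\frac18vv^T)B$. We compare its three terms with the averages for $E$ and $E'$.

- The center term is smaller by $\|Bv\|^2/4$.
- The trace is larger by at most $\|Bv\|^2/8$, because $S\preceq(I+S^2)/2$.
- The log determinant is larger by $\log(1+v^TS^{-1}v/8)$, which is at least $\log(17/16)$ by (A2).

Hence $J(V)\le\bar J-\log(17/16)$ in both cases. Since $2\bar J\le J(V)+J(V')+1/50$, we obtain

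$$J(V')-J(V)\ge2\log(17/16)-1/50>1/10 .\qquad\square$$

**Proof of Lemma 4.** By convexity, $V$ contains the Minkowski average of the two given sets. This average is symmetric about

$$\bar c=\tfrac12x_1+\tfrac{1-\lambda}2x_0+\tfrac\lambda2c,$$

and convexity of the squared norm gives $\|\bar c-z\|^2\le R^2+\frac\lambda2\|c-z\|^2$.

Let $\Pi$ be the orthogonal projection onto $W$. Relative to $\bar c$, the support function of the average is

$$\tfrac\lambda2\|Q^{1/2}a\|+\sigma\|\Pi a\|\ge(a^T\tilde Qa)^{1/2},\qquad \tilde Q\triangleq\tfrac{\lambda^2}4Q+\sigma^2\Pi .$$

So $E(\bar c,\tilde Q)\subset V$. Let $\tilde t_1\le\dots\le\tilde t_n$ be the eigenvalues of $\tilde Q/\sigma^2$. By monotonicity of eigenvalues, $\tilde t_i\ge1$ for $i>m$, and $\tilde t_i\ge\lambda^2t_i/4$ for all $i$.

Shrink the ellipsoid by replacing each $\tilde t_i$ with $\min\{1,\tilde t_i\}$. The indices $i>m$ then contribute nothing to $K$. The function $\kappa$ is nonnegative, decreases on $(0,1]$, vanishes at $1$, and satisfies $\kappa(\theta t)\le\kappa(t)+\log(1/\theta)$ for $\theta\in(0,1]$. Hence, for $i\le m$,

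$$\kappa(\min\{1,\tilde t_i\})\le\kappa\big(\tfrac{\lambda^2}4\min\{1,t_i\}\big)\le\kappa(t_i)+\log(4/\lambda^2).$$

Summing gives (11). □

**Proof of Lemma 5.** By (4) and (14),

$$M(z+h)\le\max_j\,[\psi^j(z+h)-\psi^j(z)]+L\|h\|^2. \tag{A3}$$

In particular $M(z)\le0$. We first find a point $x_0$ with

$$\|x_0-z\|\le3r,\qquad M(x_0)\le-4\delta. \tag{A4}$$

Let $x^*$ minimize $M$ and put $l=\|x^*-z\|$. Since the algorithm did not stop in step 1, $M(x^*)<-4\delta$. If $l\le3r$, take $x_0=x^*$. Otherwise take $x_0=z+(3r/l)(x^*-z)$. Strong convexity gives $M(x^*)\le-Ll^2/2$, and hence $M(x_0)\le-3Lrl/2\le-4\delta$.

It follows that $x_0$ is interior to $V$. Compactness and convexity of $V$ follow from the strong convexity of $M$.

Put $x_1=\frac34x_0+\frac14z$. By (A4) and convexity,

$$M(z+h)\le4\delta\quad\Longrightarrow\quad x_1+h/4\in V. \tag{A5}$$

Apply Theorem 1 to each $\psi^j$ at $z$, with $\rho=8\sigma$. This uses Assumption 2 only within distance $64r/33<\varepsilon/L$ of $z$. Let $W$ be the intersection of the resulting subspaces, so that its codimension is at most $m$. For $h\in W$ with $\|h\|\le8\sigma$, (A3) gives

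$$M(z+h)\le66DL(8\sigma)^2=\tfrac{4224}{1089}\,\delta\le4\delta .$$

By (A5),

$$x_1+\{h\in W\mid\|h\|\le2\sigma\}\subset V. \tag{A6}$$

*Proof of (15).* Put $\lambda=1/[4(1+G(z)\sigma/\delta)]$. For any $h$ with $\|h\|\le4\lambda\sigma$ we have $G(z)\|h\|\le\delta$ and $\|h\|\le r$. Then (A3) and Assumption 1 give

$$M(z+h)\le G(z)\|h\|+\tfrac32L\|h\|^2\le4\delta .$$

By (A5), $V$ contains the ball $(1-\lambda)x_1+\lambda E(x_1,\sigma^2I)$. Apply Lemma 4 to this ball and the disc (A6), with $R=3r$ and with both base points equal to $x_1$. Since $K(\sigma^2I)=0$, we get

$$J_z(V)\le11r^2/\sigma^2+m\log64+2m\log(1+G(z)\sigma/\delta),$$

which implies (15).

*Proof of (16).* Let $M^+$ be the function (12) at the start of the next pass. Cuts have been added and no level has risen. Hence

$$M(x)\le M^+(x)+L\|x-z\|^2-L\|x-z^+\|^2\le M^+(x)+2L\langle x-z,p\rangle .$$

Let $x\in V^+$ and put $w=\|x-x_0\|$. Then

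$$M(x)\le-2\delta+2L\|p\|(w+3r).$$

Now take $\lambda=1/(4u)\le1/4$. Strong convexity and (A4) give

$$\begin{aligned}
M((1-\lambda)x_0+\lambda x)&\le-4\delta+\lambda\big[2\delta+2L\|p\|w+6Lr\|p\|-\tfrac L4w^2\big]\\
&\le-4\delta+\lambda\big[5\delta+7L\|p\|^2\big]\\
&\le-4\delta+7\lambda u\delta\le-2\delta .
\end{aligned}$$

In the second line we used $2\|p\|w-w^2/4\le4\|p\|^2$ and $6r\|p\|\le3r^2+3\|p\|^2$. Thus $(1-\lambda)x_0+\lambda V^+\subset V$.

Let $E(c^+,Q^+)$ attain $J_{z^+}(V^+)$. We have

$$\tfrac\lambda2\|c^+-z\|^2\le\lambda\|c^+-z^+\|^2+\lambda\|p\|^2\le\|c^+-z^+\|^2+r^2/4 .$$

Lemma 4, applied to this ellipsoid and the disc (A6), now gives

$$J_z(V)\le J_{z^+}(V^+)+10r^2/\sigma^2+m\log(64u^2).$$

Since $\log(64u^2)\le5u$ for $u\ge1$, (16) follows. □

## Appendix B. Proof of Theorem 3

We construct a problem with absolute constants, and rescale it at the end.

**The functions.** Let $\chi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Put

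$$S(t)=\chi\Big(\frac{t+2}4\Big),\qquad\beta(t)=\int_0^{\max\{0,-t\}}\min\{1,s\}\,ds .$$

We have $S'\ge0$ and $\beta'\le0$ everywhere, $S'\ge1/4$ on $[-1,1]$, and $\beta'=-1$ on $(-\infty,-1]$. Hence

$$\beta'(t)-S'(t)\le-1/4\qquad\forall t\le1. \tag{B1}$$

Fix $T\ge2$. Write $z=(x,y)$, where $y\in\mathbb R^D$ and $x$ has dimension at least $T(D+1)$. Let $\bar y$ be the mean of the coordinates of $y$. For orthonormal vectors $v_1,\dots,v_T$, to be chosen below, put $\xi_t=\langle v_t,x\rangle$ and $\xi_0=1$. Define

$$\ell_t(x)=\beta(\xi_t)-\chi(\xi_{t-1})S(\xi_t),\qquad t=1,\dots,T,$$

$$F_i(z)=\sum_{t=1}^Te_{it}\,\ell_t(x)+\sqrt D\,(y_i-\bar y)+\zeta_i(z),\qquad i=1,\dots,D. \tag{B2}$$

Here $e_{it}\in\{0,1\}$, and for each $t$ at least half of the $e_{it}$ will equal one. Each $\zeta_i$ will be smooth and nonnegative, with value, gradient norm and Hessian norm at most $1/32$.

Each $\xi_t$ occurs in at most two of the $\ell_s$. Therefore $\nabla F_i$ is Lipschitz with an absolute constant $L_0\ge1$, and $\|\nabla F_i\|\le C(\sqrt T+\sqrt D)$.

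Divide $\{1,\dots,D\}$ into $k$ blocks of size $d+1$. Let $\Omega$ be the set of probability vectors in $\mathbb R^D$ which are supported in a single block. It is a disjoint union of $k$ simplices of dimension $d$. For $\nu\in(0,1/2]$, put

$$\phi(z,\omega)=\sum_i\omega_iF_i(z)+\nu(1-\|\omega\|^2). \tag{B3}$$

This is strictly concave in $\omega$ on each simplex, so it has at most $k$ maximizers. Thus Assumptions 1 and 2(a) hold. Moreover $\psi(0)\le1$ and $\psi\ge D^{-1}\sum_iF_i\ge-T$, so that $\psi(0)-\inf\psi\le2T$.

**Points which are not stationary.** We claim that, when $\xi_T<1$, every convex combination $\sum_i\lambda_i\nabla F_i(z)$ has norm at least $1/32$. It suffices to omit the $\zeta_i$ and prove the bound $1/16$.

The $y$ component has norm $\sqrt D\,\|\lambda-D^{-1}\mathbf 1\|\ge\|\lambda-D^{-1}\mathbf 1\|_1$. We may therefore assume that this last quantity is less than $1/4$. Then $w_t\triangleq\sum_i\lambda_ie_{it}\ge1/4$ for every $t$.

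Let $t$ be the first index with $\xi_t<1$. Then $\chi(\xi_{t-1})=1$, and by (B1) the component along $v_t$ is

$$w_t\big[\beta'(\xi_t)-S'(\xi_t)\big]-w_{t+1}\chi'(\xi_t)S(\xi_{t+1})\le-1/16 .$$

The second term is absent if $t=T$. This proves the claim.

Now let $z$ satisfy $\xi_T=0$, and let $\hat z$ minimize $\psi(\cdot)+L_0\|\cdot-z\|^2$. By the optimality condition for a max function, $\nabla\hat\psi(z)=2L_0(z-\hat z)$ is a convex combination of the $\nabla F_i(\hat z)$. If its norm were less than $1/32$, we would have $\|z-\hat z\|<1$, and so $\xi_T<1$ at $\hat z$. This contradicts the claim. Hence

$$\xi_T=0\quad\Longrightarrow\quad\|\nabla\hat\psi(z)\|\ge1/32. \tag{B4}$$

**The answers of the oracle.** Suppose that the algorithm makes at most $(T-1)\lfloor D/2\rfloor$ calls. By deleting repetitions and adding calls, we may assume that it makes exactly this many, at distinct points. Divide them into $T-1$ rounds of $\lfloor D/2\rfloor$ calls.

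During round $t$, the $v_s$ and $e_{is}$ with $s<t$ have been chosen. The *current* $F_i$ is (B2) with the sum restricted to $s<t$ and with $\zeta_i$ as constructed so far. Initially $\zeta_i=0$.

At a call $z$, select an index $i$ for which the current $F_i(z)$ is largest. Add to $\zeta_i$ a smooth, nonnegative, compactly supported function which is positive at $z$ and vanishes near all earlier calls. At the $l$-th call, scale this function so that its value, gradient norm and Hessian norm are at most $2^{-l}/32$. Return the $i$-th vertex of $\Omega$, together with the value and gradient of the updated current $F_i$.

At the end of round $t$, set $e_{it}=0$ if $i$ was selected during that round, and $e_{it}=1$ otherwise. Choose $v_t$ orthogonal to the earlier $v_s$ and to the $x$ components of all calls so far. After the last round, set $e_{iT}=1$ for all $i$. Choose $v_T$ in the same way, and also orthogonal to the $x$ component of the output.

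We check that these answers are correct for the completed problem. At a call made in round $t$, we have $\xi_s=0$ for all $s\ge t$. So at this point $\ell_t\le0$, while $\ell_s$ and $\nabla\ell_s$ vanish for $s>t$. All later additions to the $\zeta_i$ vanish near the point. The selected index $i$ has $e_{it}=0$. Hence the value and gradient of $F_i$ are those returned, and all the other functions in (B2) are strictly smaller there.

Let $\mu>0$ be the least of these differences over the finitely many calls, and choose $\nu<\min\{1,\mu\}/2$. Since $1-\|\omega\|^2\le2(1-\omega_i)$, at each call

$$\phi(z,\omega)\le F_i(z)-(\mu-2\nu)(1-\omega_i)\qquad\forall\omega\in\Omega .$$

So the returned vertex is the unique maximizer, and all answers are exact. The algorithm is deterministic, so on the completed problem it makes the same calls and returns the same output. This output has $\xi_T=0$, and (B4) applies to it.

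**Scaling.** Put $a=100L_0\varepsilon/L$. Replace $\phi(z,\omega)$ by $(La^2/L_0)\,\phi(z/a,\omega)$, and scale the calls and answers accordingly. The gradients become $L$-Lipschitz, and all gradient norms are multiplied by $100\varepsilon$. The bound in (B4) becomes $100\varepsilon/32>3\varepsilon$. The initial gap becomes at most $2\cdot10^4L_0T\varepsilon^2/L$.

Take

$$T=\Big\lfloor\frac{L\Delta}{2\cdot10^4L_0\varepsilon^2}\Big\rfloor .$$

For suitable absolute constants $C_1$ and $c_1$, we then have $T\ge2$, properties (i) and (ii) hold, and $(T-1)\lfloor D/2\rfloor\ge c_1DL\Delta/\varepsilon^2$. Property (iii) follows from the scaled form of (B4) and Lemma 1(b). □
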